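# Non-asymptotic calibration and resolution with logarithmic regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk's K29\* algorithm forecasts binary observations so that calibration and resolution obey a tight non-asymptotic inequality, but its log loss can be infinite. We give a deterministic algorithm that satisfies the same inequality, up to an arbitrarily small additive constant, and, for bounded kernels, has regret at most $\ln N+O(1)$ against any given expert. The coefficient of $\ln N$ cannot be reduced, even by randomization, for any bounded separable kernel and any non-degenerate i.i.d. source. We also find the optimal regret for a scale of weaker inequalities that extends to the law of the iterated logarithm. This gives a quantitative answer to Vovk's puzzle of the iterated logarithm.

## 1 Introduction

We study the forecasting of binary observations $y_n$ from data $x_n$ when nothing is assumed about their origin. Foster and Vohra [8] showed that calibration is attainable in this setting. Vovk [19] found an explicit deterministic guarantee: for every Hilbert-valued feature mapping $\Phi(p,x)$ continuous in $p$, the forecasts $p_n$ of his K29\* algorithm satisfy

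$$\|M_N\|^2\le V_N\quad\text{for all }N,\tag{1}$$

where

$$M_N:=\sum_{n=1}^N(y_n-p_n)\Phi(p_n,x_n),\qquad V_N:=\sum_{n=1}^Np_n(1-p_n)\|\Phi(p_n,x_n)\|^2 .$$

He also proved that an adversary can force the opposite inequality. True probabilities typically violate (1), by the law of the iterated logarithm, and he asked in what respect they are nevertheless better than the forecasts of K29\*.

Our main results (Theorems 1 and 3) show that (1), relaxed by any positive constant, is compatible with a log loss only $\ln N+O(1)$ above that of any given expert, and that $(1-o(1))\ln N$ is unavoidable when the expert announces the true probabilities. Theorems 2–4 determine the corresponding price of weaker bounds on $\|M_N\|$.

Inequalities of type (1) have been extended to more general observations [20, 5], to discontinuous kernels [4], and to other classes of test functions [6]. Their order $\sqrt N$ is optimal for smooth calibration even with randomization [11]. Regret bounds have been deduced from such inequalities [20, 15, 14], but these bounds are themselves of order $\sqrt N$ in the worst case. Work on recalibration and calibeating [7, 2, 10] combines small regret with other measures of calibration. To our knowledge, no earlier result combines the sharp bound (1) with logarithmic regret or identifies the regret that (1) entails.

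Our algorithms use defensive forecasting [23]. The proof of Theorem 1 is short: it adds the quadratic martingale of [19] to the likelihood ratio used for expert advice in [21, 3]. Most of the work is in the general trade-off and the lower bounds, where we use the following known devices. Mixing exponential supermartingales is classical [17]. Mixing their increments over an infinite measure appears in Koolen and van Erven [12]; see also [13]. The passage to Hilbert spaces follows Pinelis [16]. The exponent $\beta(c)$ below is Breiman's [1] exponent for Brownian motion between square-root boundaries. The potential with $\beta=1/2$ appears in [9] and in the related loss–regret trade-off of [24]. Our use of square roots of likelihood ratios is borrowed from the theory of merging of opinions (see [22]).

## 2 The guided K29\* algorithm

We add a player, Expert, to the protocol of [19].

> FOR $n=1,2,\dots$:
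> - Reality reveals a datum $x_n\in\mathbf X$.
> - Expert suggests $q_n\in(0,1)$.
> - Forecaster chooses $p_n\in[0,1]$.
> - Reality reveals $y_n\in\{0,1\}$.
>
> END FOR.

Each player sees all earlier moves. Write $p[1]:=p$ and $p[0]:=1-p$. Forecaster's *regret* in log loss is

$$R_N:=\sum_{n=1}^N\ln\frac{q_n[y_n]}{p_n[y_n]}\in(-\infty,\infty].$$

Throughout, $\mathcal H$ is a real Hilbert space, $\Phi:[0,1]\times\mathbf X\to\mathcal H$ is continuous in its first argument, and $\mathbf K(z,z'):=\langle\Phi(z),\Phi(z')\rangle$ is the associated kernel. These are the assumptions of [19, Theorem 1].

> **Guided K29\* algorithm**
>
> **Parameters:** the kernel $\mathbf K$ and a number $a>0$.
>
> On round $n$, output as $p_n$ any root in $(0,1)$ of
> $$S_n(p):=\sum_{i<n}\mathbf K((p,x_n),(p_i,x_i))(y_i-p_i)+\mathbf K((p,x_n),(p,x_n))\Big(\frac12-p\Big)+\frac a2\,e^{R_{n-1}}\frac{q_n-p}{p(1-p)}.$$

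A root exists because $S_n$ is continuous and tends to $+\infty$ at $0$ and to $-\infty$ at $1$. The first two terms are those of K29\*. The third pulls the forecast towards $q_n$, more strongly when Forecaster is further behind Expert.

The following result is proved in Appendix A.

**Theorem 1.** *Whatever Reality and Expert do, the guided K29\* algorithm ensures*

$$\|M_N\|^2+a\left(e^{R_N}-1\right)=V_N\qquad\text{for all }N.\tag{2}$$

*In particular,*

$$\|M_N\|^2<V_N+a\qquad\text{and}\qquad R_N\le\ln(1+V_N/a).\tag{3}$$

If $\|\Phi\|\le1$, then $V_N\le N/4$, so the regret is at most $\ln(1+N/(4a))$. Whenever $R_N>0$, identity (2) is strictly stronger than (1). K29\* has no comparable property. For $\Phi\equiv1$ it outputs $p_n=y_{n-1}$ from the second round on, and its log loss becomes infinite at the first change of observation.

The constant $a$ in the first inequality of (3) cannot be removed. Suppose that the vectors $\Phi(p,x_n)$, $n=1,2,\dots$, do not depend on $p$ and are orthonormal. The inequality $(y-p)^2\le p(1-p)$ holds for both values of $y$ only if $p=1/2$, and then it is an equality. By induction, any algorithm guaranteeing (1) always outputs $1/2$, and so its regret can grow linearly.

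## 3 Wider boundaries

A larger bound on $\|M_N\|$ permits a smaller regret. In this section we assume $\|\Phi\|\le1$, which for bounded kernels is only a normalization.

Let $\nu$ be a measure on $(0,\infty)$ with $\int\min(1,\mu^2)\,\nu(d\mu)<\infty$. For $m\ge0$ and $v>0$ set

$$U(m,v):=1+\int\left(1-\cosh(\mu m)\,e^{-\mu^2v/2}\right)\nu(d\mu),\tag{4}$$

and let $U(0,0):=1$. This function is non-increasing in $m$ and non-decreasing in $v$. The next theorem is also proved in Appendix A.

**Theorem 2.** *For each such $\nu$, a deterministic algorithm ensures*

$$e^{R_N}\le U(m,V_N+m/3)\qquad\text{for all }N\text{ and all }m\in[0,\|M_N\|].$$

The case $m=0$ bounds the regret, and the positivity of the right-hand side bounds $\|M_N\|$. We make two choices of $\nu$.

### Square-root boundaries

For $0<\beta<1$ let

$$h_\beta(z):=A_\beta\int_0^\infty\left(1-\cosh(tz)\,e^{-t^2/2}\right)t^{-1-2\beta}\,dt,$$

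where $A_\beta>0$ is chosen so that $h_\beta(0)=1$. Let $h_1(z):=1-z^2$. Each $h_\beta$ is even and decreases strictly to $-\infty$ on $[0,\infty)$, so it has a unique positive zero $c_\beta$.

The operator $\partial_v+\frac12\partial_m^2$ annihilates the integrand in (4), and therefore also $v^\beta h_\beta(m/\sqrt v)$. Hence

$$h_\beta''-zh_\beta'+2\beta h_\beta=0,\qquad h_\beta(0)=1,\quad h_\beta'(0)=0,\tag{5}$$

which also holds for $\beta=1$. By Sturm's comparison theorem, $c_\beta$ is strictly decreasing in $\beta$. Since the solution of (5) depends continuously on $\beta$ and is identically $1$ for $\beta=0$, the zero $c_\beta$ is continuous in $\beta$ and tends to $\infty$ as $\beta\to0$. Let $\beta(c)$, $c\ge1$, be the inverse function. For example, $\beta(1)=1$, $\beta(1.3069\ldots)=1/2$, and $\beta(2)\approx0.12$.

**Corollary 1.** *For any $c>1$ and $a>0$, a deterministic algorithm ensures, for all $N$,*

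$$\|M_N\|\le c\sqrt{V_N+a}+\frac{c^2}3,\qquad R_N\le\beta(c)\ln\left(1+\frac{V_N}a\right).$$

**Proof.** Take $\beta:=\beta(c)$ and $\nu(d\mu):=A_\beta a^{-\beta}e^{-a\mu^2/2}\mu^{-1-2\beta}d\mu$. Substituting

$$1=A_\beta a^{-\beta}\int_0^\infty(1-e^{-a\mu^2/2})\mu^{-1-2\beta}\,d\mu$$

for the first term in (4) gives $U(m,v)=(1+v/a)^\beta h_\beta(m/\sqrt{v+a})$. Theorem 2 with $m=0$ yields the regret bound. With $m=\|M_N\|$ it yields $m^2<c^2(V_N+a+m/3)$, which implies the other bound. ∎

### Boundaries of iterated-logarithm type

Call $\psi:[0,\infty)\to[1,\infty)$ *regular* if it is continuously differentiable, non-decreasing and unbounded, and $\psi(v)\psi'(v)=O(1/(v\ln v))$ as $v\to\infty$. For example, $\psi(v)$ may equal $\theta\sqrt{2\ln\ln v}$ for large $v$, where $\theta>0$. Set

$$b(v):=\frac{\psi(v)e^{-\psi(v)^2/2}}{\sqrt{2\pi}},\qquad I(v):=\int_1^{\max(v,1)}b(u)\,\frac{du}u .$$

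The following lemma is proved in Appendix B.

**Lemma 1.** *Let $\psi$ be regular and $\kappa>0$. There is a measure $\nu$ as above, concentrated on $(0,1)$, such that $U(0,v)\sim e^{\kappa I(v)}$ as $v\to\infty$, and*

$$U(m,w)=(1-\kappa+o(1))\,e^{\kappa I(v)}$$

*whenever $v\to\infty$, $m=\psi(v)\sqrt v+O(1)$, and $w=v+O(m)$.*

**Corollary 2.** *For any regular $\psi$ and $\kappa>1$, there are a constant $C=C(\psi,\kappa)$ and a deterministic algorithm ensuring, for all $N$,*

$$\|M_N\|\le\psi(V_N)\sqrt{V_N}+C,\qquad R_N\le\kappa I(V_N)+C.$$

**Proof.** Apply Theorem 2 to the measure of Lemma 1. The case $m=0$ gives the regret bound. Since $\kappa>1$, there is $v_0$ such that $U(m,v+m/3)<0$ whenever $v\ge v_0$ and $m=\psi(v)\sqrt v$. Take $v:=\max(V_N,v_0)$. Then $U(m,V_N+m/3)<0$ by monotonicity, so $\|M_N\|<m$. ∎

## 4 Informal discussion

### Calibration, resolution, and regret

Let $\mathcal F$ be the reproducing kernel Hilbert space with kernel $\mathbf K$. By the reproducing property and the Cauchy–Schwarz inequality, (3) implies

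$$\left|\sum_{n=1}^N(y_n-p_n)f(p_n,x_n)\right|\le\|f\|_{\mathcal F}\sqrt{V_N+a}\qquad\text{for all }f\in\mathcal F .$$

The conclusions about calibration and resolution drawn in [19] from the case $a=0$ therefore remain available.

Forecaster can also play the part of Expert himself, in which case the protocol is that of [19]. For instance, let $q_n$ be the Bayes mixture of countably many strategies with values in $(0,1)$ and prior weights $w_i$. Then the regret against the $i$th strategy is at most $\ln(1+V_N/a)+\ln(1/w_i)$. More generally, a log-loss bound for any on-line algorithm with forecasts in $(0,1)$ carries over at the additive cost $\ln(1+V_N/a)$.

### The price of beating the iterated logarithm

Suppose that Expert announces the true probabilities. The table combines the upper bounds above with the lower bounds of §5. Each entry on the right is the optimal worst-case regret as $V_N\to\infty$, to within a factor arbitrarily close to $1$.

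| Bound on $\Vert M_N\Vert$, up to $O(1)$ | Regret |
|---|---|
| $\sqrt{V_N}$ | $\ln V_N$ |
| $c\sqrt{V_N}$, $c>1$ | $\beta(c)\ln V_N$ |
| $\theta\sqrt{2V_N\ln\ln V_N}$, $0<\theta<1$ | $\dfrac{\theta}{1-\theta^2}\sqrt{\dfrac{\ln\ln V_N}\pi}\,(\ln V_N)^{1-\theta^2}$ |

For regular $\psi$, the price of the bound $\psi(V_N)\sqrt{V_N}$ stays bounded as $V_N\to\infty$ exactly when $I(\infty)<\infty$. This is the Erdős–Feller–Kolmogorov–Petrowsky integral test (see [18]).

So true probabilities do have a measurable advantage over forecasts satisfying (1): their log loss is smaller by at least about $\ln N$. By Theorem 1, the advantage need not be greater than that.

## 5 Optimality of the guided algorithms

In this section Reality is stochastic and Expert announces the true conditional probabilities. Forecaster may follow any measurable strategy, may know Reality's distribution, and may use an independent random seed.

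For the first result, let $\mathcal H$ be separable, and let $\Phi$ be bounded and measurable in $x$. Let the pairs $(x_n,y_n)$ be i.i.d., with $q(x):=\mathbb P(y_1=1\mid x_1=x)\in(0,1)$ and $q_n=q(x_n)$. Set

$$u(p,x):=\sqrt{p(1-p)}\,\Phi(p,x),\qquad\sigma^2:=\mathbb E\|u(q_1,x_1)\|^2 .$$

We assume the non-degeneracy condition $\sigma>0$ and put $\xi:=u(q_1,x_1)/\sigma$.

**Theorem 3.** *Under these assumptions, the following implications hold almost surely for every strategy of Forecaster.*

*(a) If $\|M_N\|\le\sqrt{V_N}+o(\sqrt N)$, then $\liminf R_N/\ln N\ge1$.*

*(b) Let $c>1$, and suppose that $\xi$ takes values in a one-dimensional subspace (as it does for any kernel when $x_n$ is constant). If $\|M_N\|\le c\sqrt{V_N}+o(\sqrt N)$, then $\liminf R_N/\ln N\ge\beta(c)$.*

Thus the regret in Theorem 1 is asymptotically optimal for each such kernel and each such source. For the guided K29\* algorithm we obtain $R_N\sim\ln N$ almost surely. By (2), it then satisfies (1) eventually, with a margin $V_N-\|M_N\|^2=N^{1-o(1)}$.

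The proof uses the operator

$$\mathcal Lh(z):=\tfrac12\mathbb E\,h''(z)[\xi,\xi]-\tfrac12h'(z)[z],\qquad z\in\mathcal H,$$

where primes denote Fréchet derivatives. All balls below are centred at $0$.

**Lemma 2.** *Let $c,\gamma>0$. Suppose that $h$ and its first three derivatives are continuous and bounded on a ball of radius greater than $c$, and that $\inf h>0$ and $\mathcal Lh\le-\gamma h$ on the closed ball of radius $c$. Then, almost surely, $\|M_N\|\le c\sqrt{V_N}+o(\sqrt N)$ implies $\liminf R_N/\ln N\ge\gamma$.*

**Proof.** Fix $\gamma'\in(0,\gamma)$ and let $\epsilon:=(\gamma-\gamma')/2$. The functions $h$ and $\mathcal Lh$ are Lipschitz. Hence there are $r'>r>c$ such that, on the ball of radius $r'$, the derivative bounds hold, $\inf h>0$, and $\mathcal Lh\le-(\gamma'+\epsilon)h$. Define

$$\tau(p,x):=\max\left(\|u(p,x)\|^2,\|u(q(x),x)\|^2\right),\qquad T_n:=1+\sum_{i\le n}\tau(p_i,x_i).$$

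Let $z_n:=M_n/\sqrt{T_n}$ and, when $\|z_n\|<r'$, let $W_n:=T_n^{\gamma'}h(z_n)$.

Consider a round $n$ on which $z:=z_{n-1}$ has norm at most $r$ and $T:=T_{n-1}$ is large. Drop the index $n$ from $x_n,p_n,q_n$, and let $1+d_y$ be the value of $W_n/W_{n-1}$ when $y_n=y$. We have

$$z_n=z+\frac{(y-p)\Phi(p,x)}{\sqrt T}-\frac{\tau(p,x)}{2T}\,z+O(T^{-3/2}).$$

Taylor's formula therefore gives, uniformly in $z,p,x$,

$$d_y=O(T^{-1/2}),\qquad\sum_yp[y]\,d_y=\frac{B(z,p,x)}T+O(T^{-3/2}),\tag{6}$$

where

$$B(z,p,x):=\frac{\tau(p,x)\left(\gamma'h(z)-\frac12h'(z)[z]\right)+\frac12h''(z)[u(p,x),u(p,x)]}{h(z)}.$$

The function $B$ is bounded, and for each fixed $z$

$$\mathbb E\,B(z,q_1,x_1)=\sigma^2\left(\gamma'+\frac{\mathcal Lh(z)}{h(z)}\right)\le-\epsilon\sigma^2 .$$

Also, $|B(z,p,x)-B(z,q,x)|\le C\|u(p,x)-u(q,x)\|$ for a constant $C$. Let

$$\omega_\delta(x):=\sup_{|p-q(x)|\le\delta}\|u(p,x)-u(q(x),x)\|.$$

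By bounded convergence we can fix $\delta>0$ with $C\,\mathbb E\,\omega_\delta(x_1)\le\epsilon\sigma^2/2$.

Given the seed, the past, and $x_n$, the expected factor by which $\sqrt{We^{-R}}$ changes on this round is

$$\sum_y\sqrt{q[y]p[y](1+d_y)}=1+\frac12\sum_yp[y]d_y-\frac12\sum_y\left(\sqrt{p[y](1+d_y)}-\sqrt{q[y]}\right)^2.\tag{7}$$

We claim that, for $T$ at least some constant $T_*$, this does not exceed

$$1+\frac{B(z,q,x)+C\omega_\delta(x)+\epsilon\sigma^2/2}{2T}.\tag{8}$$

If $|p-q|\le\delta$, this follows from (6) after discarding the last sum in (7). If $|p-q|>\delta$ and $T$ is large, then $|p(1+d_1)-q|\ge\delta/2$. The last sum in (7) is then at least $\delta^2/36$, which outweighs all terms of order $1/T$. This proves the claim.

Expression (8) does not involve $p$, and its mean over $x_n$ is at most $1$. For fixed $k$ and $n\ge k$, let $Z_n:=\sqrt{W_ne^{-R_n}}$ if $\|z_i\|\le r$ and $T_i\ge T_*$ for all $i\in[k,n]$, and let $Z_n:=0$ otherwise. We have shown that $(Z_n)_{n\ge k}$ is a non-negative supermartingale. It is therefore almost surely bounded.

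Finally, $T_N\ge V_N$, and $T_N\ge(\sigma^2+o(1))N$ by the strong law of large numbers. On the event in the lemma we thus have $\limsup\|z_N\|\le c<r$, so for some $k$ the first case in the definition of $Z_n$ always applies. It follows that $R_N\ge\gamma'\ln N-O(1)$. Let $\gamma'\uparrow\gamma$ along a sequence. ∎

**Proof of Theorem 3.** For (b), let the unit vector $e$ span the subspace, take $\beta<\beta(c)$, and set $h(z):=h_\beta(\langle z,e\rangle)$. By (5), $\mathcal Lh=-\beta h$. Since $c_\beta>c$, Lemma 2 applies with $\gamma=\beta$. Let $\beta\uparrow\beta(c)$.

For (a), the function $h=1-\|z\|^2$ satisfies $\mathcal Lh=-h$ but vanishes on the unit sphere, so we have to modify it. If $h=e^{-g}$, then

$$-\frac{\mathcal Lh}h=D(g):=\mathcal Lg-\frac12\mathbb E\left(g'[\xi]\right)^2,$$

and $D$ is concave in $g$ at every point $z$. The operator $\mathbb E\,\xi\otimes\xi$ is positive and has trace $1$, so it has a unit eigenvector $e$ with eigenvalue $\alpha>0$. Writing $t:=\langle z,e\rangle$ and $s:=1-\|z\|^2$, we have $\mathbb E\langle\xi,e\rangle^2=\alpha$ and $\mathbb E\langle\xi,z\rangle^2\ge\alpha t^2$.

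Fix $\eta\in(0,1/9)$, and choose $\rho\in(0,1)$ with $\alpha/(6\rho)-7\ge1/\eta$. Let $j_\rho(t):=\sqrt{t^2+\rho^2}$. Then $|j_\rho'|\le1$ and $j''_\rho\ge0$ everywhere, and $j_\rho''\ge1/(3\rho)$ on $[-\rho,\rho]$. Define

$$g_1:=-\ln(s+\eta\rho^3),\qquad g_2:=j_\rho(t)+j_{\rho^3}(s),\qquad g:=(1-\eta)g_1+\eta g_2 .$$

On the closed unit ball, $D(g_1)=s/(s+\eta\rho^3)\ge0$. On the same ball $\|g_2'\|\le3$ and

$$\frac12\mathbb E\,g_2''[\xi,\xi]=\frac\alpha2j_\rho''(t)+2j_{\rho^3}''(s)\,\mathbb E\langle\xi,z\rangle^2-j'_{\rho^3}(s).$$

Since $1+3/2+9/2=7$, it follows that

$$D(g_2)\ge\frac\alpha2j''_\rho(t)+2\alpha t^2j''_{\rho^3}(s)-7 .\tag{9}$$

If $0\le s\le\rho^3$, one of the first two terms in (9) is at least $\alpha/(6\rho)$: the first when $|t|\le\rho$, and the second otherwise. Concavity then gives $D(g)\ge\eta D(g_2)\ge1$.

If $s>\rho^3$, then $D(g_1)\ge1-\eta$, and so $D(g)\ge(1-\eta)^2-7\eta\ge1-9\eta$.

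The function $h=e^{-g}$ and its first three derivatives are bounded for $\|z\|^2<1+\eta\rho^3/2$, and $h$ is bounded away from zero there. Lemma 2 applies with $c=1$ and $\gamma=1-9\eta$. Let $\eta\to0$. ∎

Our last result shows that Corollary 2 fails for $\kappa<1$ when $I$ is unbounded. We prove it only for real-valued $\Phi$, which includes the case $\Phi\equiv1$ used in [19] to state the puzzle. The source need not be i.i.d.

**Theorem 4.** *Let $\mathcal H=\mathbb R$, let $\Phi$ be measurable with $|\Phi|\le1$, and let $q_n$ be the conditional probability of $y_n=1$ given all preceding moves. Let $\psi$ be regular and $0<\kappa<1$. Then, almost surely,*

$$|M_N|\le\psi(V_N)\sqrt{V_N}+O(1)\quad\Longrightarrow\quad R_N\ge\kappa I(V_N)-O(1).$$

**Proof.** Since $e^{-R_N}$ is a non-negative martingale, $R_N$ is almost surely bounded below. It therefore suffices to consider the event $V_N\to\infty$.

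Take $\nu$ from Lemma 1. With $\lambda:=\mu+\mu^2/2$, define

$$G(m,v):=1+\int\left(1-\cosh(\lambda m)\,e^{-\mu^2v/2}\right)\nu(d\mu).$$

The function $f(s):=\ln\sum_yp[y]e^{s(y-p)}$ satisfies $f(0)=f'(0)=0$ and

$$f''(s)=\frac{p(1-p)e^s}{(1-p+pe^s)^2}\ge p(1-p)e^{-|s|}.$$

For $|\phi|\le1$, Taylor's formula and the inequality $e^{-\lambda}\ge1-\mu$ give

$$f(\pm\lambda\phi)\ge p(1-p)\phi^2\,(e^{-\lambda}-1+\lambda)\ge p(1-p)\phi^2\mu^2/2 .$$

Applying this to the two exponentials in $\cosh$ and integrating, we obtain

$$\sum_yp[y]\,G\big(m+(y-p)\phi,\;v+p(1-p)\phi^2\big)\le G(m,v).\tag{10}$$

For $0\le m<v$ we have $G(m,v)\ge U(m,v-m)$, because $\cosh(\lambda m)\le e^{\mu^2m/2}\cosh(\mu m)$. Moreover, $G$ is non-increasing in $|m|$. Fix a positive integer $C$. By Lemma 1 there is $v_0$ such that

$$G(m,v)\ge\frac{1-\kappa}2\,e^{\kappa I(v)}\qquad\text{for }v\ge v_0,\quad|m|\le\psi(v)\sqrt v+C+1.\tag{11}$$

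Fix $k$. For $n\ge k$, let $E_n$ be the event that $V_i\ge v_0$ and $|M_i|\le\psi(V_i)\sqrt{V_i}+C$ for all $i\in[k,n]$. On $E_n$, both possible values of $G(M_{n+1},V_{n+1})$ are positive, by (11). On each round $e^{-R}$ is multiplied by $p[y]/q[y]$, which converts an average under $q$ into an average under $p$. Hence (10) shows that

$$G(M_n,V_n)\,e^{-R_n}\,\mathbb I_{E_n},\qquad n\ge k,$$

is a non-negative supermartingale, and so it is almost surely bounded. By (11), $R_N\ge\kappa I(V_N)-O(1)$ almost surely on $\bigcap_nE_n$. Taking the union over $C$ and $k$ completes the proof. ∎

## Appendix A. Proofs of Theorems 1 and 2

Call a continuous function $H:\mathcal H\times[0,\infty)\to\mathbb R$ a *potential* if $H(0,0)=1$ and

$$\sum_yp[y]\,H\big(M+(y-p)\phi,\;v+p(1-p)\|\phi\|^2\big)\ge H(M,v)\tag{12}$$

for all $M,v,p$ and all $\phi$ in the range of $\Phi$.

**Lemma 3.** *For each potential $H$, Forecaster can deterministically ensure $e^{R_N}\le H(M_N,V_N)$ for all $N$. If (12) is always an equality, his strategy ensures equality.*

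**Proof.** On round $n$, let $H_y(p)$ be the value that $H(M_n,V_n)$ takes if $p_n=p$ and $y_n=y$. This is a continuous function of $p\in[0,1]$. Let $F_y(p):=e^{R_{n-1}}q_n[y]/p[y]-H_y(p)$. The difference

$$F_1(p)-F_0(p)=e^{R_{n-1}}\frac{q_n-p}{p(1-p)}+H_0(p)-H_1(p)\tag{13}$$

tends to $+\infty$ at $0$ and to $-\infty$ at $1$. Let $p_n\in(0,1)$ be any root. Then, for either value of $y_n$,

$$e^{R_n}-H(M_n,V_n)=F_{y_n}(p_n)=\sum_yp_n[y]F_y(p_n)\le e^{R_{n-1}}-H(M_{n-1},V_{n-1}),$$

with equality if (12) is an equality. The initial value $e^{R_0}-H(0,0)$ is zero. ∎

### Proof of Theorem 1

The function $H(M,v):=1+(v-\|M\|^2)/a$ satisfies (12) with equality. With $\phi=\Phi(p,x_n)$,

$$H_0(p)-H_1(p)=\frac2a\left(\langle M_{n-1},\phi\rangle+\Big(\frac12-p\Big)\|\phi\|^2\right).$$

So (13) equals $2S_n(p)/a$, and the strategy of Lemma 3 is the guided K29\* algorithm. The equality $e^{R_N}=H(M_N,V_N)$ is (2). ∎

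### Proof of Theorem 2

This time let $\lambda:=\mu/(1+\mu/6)\in(0,6)$, and define

$$H(M,v):=1+\int\left(1-\cosh(\lambda\|M\|)\,e^{-\mu^2v/2}\right)\nu(d\mu).$$

On bounded sets of $(M,v)$ the integrand is $O(\min(1,\mu^2))$, so $H$ is finite and continuous. Clearly $H(0,0)=1$.

Induction shows that $2/(k+2)!\le(k+1)6^{-k}$ for all integers $k\ge0$; the induction step reduces to $k^2\ge k$. Comparing power series, we get

$$e^\lambda-1-\lambda\le\frac{\lambda^2}{2(1-\lambda/6)^2}=\frac{\mu^2}2.\tag{14}$$

Following [16], consider $g(M):=\cosh(\lambda\|M\|)$, which is smooth because it is a power series in $\|M\|^2$. At a point of norm $r$, its Hessian has eigenvalue $\lambda^2\cosh\lambda r$ in the radial direction and $\lambda\sinh(\lambda r)/r\le\lambda^2\cosh\lambda r$ in the orthogonal directions. Thus $g''[\zeta,\zeta]\le\lambda^2\|\zeta\|^2g$. Also, $g(M+t\zeta)\le e^{\lambda t}g(M)$ for $\|\zeta\|\le1$ and $t\ge0$.

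Put $\Delta:=p(1-p)\|\phi\|^2$. Taylor's formula and (14) give

$$\sum_yp[y]\,g(M+(y-p)\phi)\le g(M)\left(1+\Delta\lambda^2\int_0^1(1-t)e^{\lambda t}dt\right)=g(M)\left(1+\Delta(e^\lambda-1-\lambda)\right)\le g(M)\,e^{\mu^2\Delta/2}.$$

This implies (12), so $H$ is a potential.

Since $0\le\mu-\lambda\le\mu^2/6$, for $0\le m\le\|M\|$ we have

$$\cosh(\lambda\|M\|)\ge\cosh(\lambda m)\ge e^{-\mu^2m/6}\cosh(\mu m).$$

Therefore $H(M,v)\le U(m,v+m/3)$, and Lemma 3 finishes the proof. ∎

**Remark.** The bounds (3), Theorem 2, and Corollaries 1 and 2 can also be achieved with $R_N$ replaced by twice the Brier regret, $2\sum_n\big((y_n-p_n)^2-(y_n-q_n)^2\big)$. In the proof of Lemma 3, replace $q_n[y]/p[y]$ by $\exp\big(4(q_n-p)(y-p)-2(q_n-p)^2\big)$, whose mean under $p$ is at most $1$ by Hoeffding's lemma (cf. [21]). Now $F_1-F_0$ is continuous on $[0,1]$. Choose a root if there is one, $p_n=1$ if the function is positive throughout, and $p_n=0$ if it is negative throughout. In each case $F_{y_n}(p_n)\le\sum_yp_n[y]F_y(p_n)$, which is all the proof needs.

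## Appendix B. Proof of Lemma 1

Let $\ell(v):=2\kappa b(v)e^{\kappa I(v)}$ for $v>1$, and $\ell(v):=0$ otherwise. Set $\nu(d\mu):=\ell(\mu^{-2})\,d\mu/\mu$, so that

$$1+\nu([\mu,\infty))=e^{\kappa I(\mu^{-2})}.$$

Regularity gives $\psi(v)^2=O(\ln\ln v)$ and

$$\frac{d\ln\ell(v)}{d\ln v}=\kappa b(v)+O(1/\ln v)\to0 .\tag{15}$$

Consequently $\ell(v/t^2)\le C\ell(v)\max(t,1/t)^{1/2}$ for all $v>1$ and $t>0$, with a constant $C$. In particular, $\int\mu^2\,\nu(d\mu)<\infty$. The same bound holds for $e^{\kappa I}$ in place of $\ell$, and $I(v/t^2)-I(v)\to0$ for each fixed $t$. By Fubini's theorem and dominated convergence,

$$U(0,v)=\int_0^\infty te^{-t^2/2}\,e^{\kappa I(v/t^2)}\,dt\sim e^{\kappa I(v)} .$$

Now let $m$ and $w$ be as in the lemma, and put $z:=m/\sqrt w$. Then $z=\psi(w)+o(1/\psi(w))$ and $I(w)=I(v)+o(1)$. It remains to show that

$$U(0,w)-U(m,w)=\int_0^\infty(\cosh(tz)-1)\,e^{-t^2/2}\,\ell(w/t^2)\,\frac{dt}t\sim\kappa e^{\kappa I(w)}.\tag{16}$$

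On the interval $[w/(4z^2),w]$ the function $\psi^2$ varies by $O(\ln z/\ln w)=o(1)$, so $b=O(b(w))$ there. By (15), uniformly in $t\in[z/2,2z]$,

$$\ln\frac{\ell(w/t^2)}{\ell(w)}=O\left(\Big(b(w)+\frac1{\ln w}\Big)\ln z\right)=o(1).$$

The contribution of $[z/2,2z]$ to the integral in (16) is therefore asymptotic to

$$\frac{\ell(w)}2\,e^{z^2/2}\int_{z/2}^{2z}e^{-(t-z)^2/2}\,\frac{dt}t\sim\frac{\sqrt{2\pi}}{2z}\,\ell(w)\,e^{z^2/2}\sim\kappa e^{\kappa I(w)} .$$

Outside this interval, $|t-z|\ge z/2$. Since $\cosh(tz)-1\le t^2z^2e^{tz}$, the integrand is at most

$$C\ell(w)\,z^2(1+t^2)\,e^{z^2/2}e^{-(t-z)^2/2}.$$

Its integral over the remaining range is $O(\ell(w)z^4e^{3z^2/8})$, which is negligible in comparison. This proves (16). ∎
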